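# AN EXPONENTIAL HIERARCHY OF RELATIVELY QUANTIFIED GENERALIZED FORMULAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of conjunctive formulas whose quantifiers range over arbitrary subsets of a finite domain. If the basis contains every unary relation, a block of $m$ universal quantifiers over a two-element set can be removed by making $2^m$ copies of its scope. We construct one such basis for which this is optimal, up to a polynomial factor, at every level of alternation. For all $k\ge 0$ and $m\ge 4$ there is a formula with $k+1$ universal blocks, of size polynomial in $k$ and $m$, such that every equivalent formula with $k$ universal blocks has at least $2^{m-1}$ quantifiers. No complexity assumption is used. In particular, over this basis relative quantifiers are exponentially more succinct than ordinary ones.

## 1. Introduction

A learning algorithm is allowed time polynomial in the size of its target. Two classes of formulas that define the same relations may therefore pose different learning problems, and to transfer a result from one to the other we need a translation of polynomial size.

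Bulatov, Chen and Dalmau [5] studied the learnability of *relatively quantified generalized formulas*. These are built from a fixed set of relations, the *basis*, using conjunction and quantification over subsets of the domain. Their dichotomy was later extended to existential formulas over all finite bases [11, 8]. The evaluation problem for relative quantifiers was studied by Feder and Kolaitis [9] and classified by Bodirsky and Chen [3]. Proposition 1 of [5] shows that relative quantifiers add no expressive power when the basis contains all unary relations. Its translation is polynomial for existential quantifiers and exponential for universal ones.

Several kinds of exponential lower bounds for conjunctive formulas are known. Counting gives relations with no short existential definition [12, 6], but it does not distinguish one quantifier prefix from another. Berkholz and Chen [2] bound the cost of reducing the number of variables, for equivalence over all structures. The closest work is that of Zhuk and Martin [15]. They found three-element bases with constants over which the relations used in hardness proofs for quantified constraints need existential definitions of exponential size. Those bases lack some unary relations, and the same paper shows that the resulting complexity anomalies disappear once all unary relations are present. Zhuk [14] studies the related question of how many plays of the universal player are needed to refute a sentence.

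With all unary relations there is an apparent obstacle to a lower bound. If the basis is on the tractable side of Bulatov's dichotomy [4], universal quantifiers can be removed at polynomial cost (Section 4). Otherwise the basis defines all Boolean clauses on some two-element set, and its existential formulas simulate nondeterministic circuits. A superpolynomial gap then follows if $\mathrm{PSPACE}\not\subseteq\mathrm{NP/poly}$, and an unconditional proof might seem to require a circuit lower bound.

In this paper we give an unconditional proof for one fixed basis. We show that the exponential cost of the translation in [5] is necessary, and that each further block of universal quantifiers gives another exponential saving. We know of no earlier unconditional separation of this kind over a finite basis with all unary relations, even between one universal block and none.

The proof limits the access that a formula has to its free variables, and so it implies no separation of complexity classes. A small set of positive examples, called *probes*, forces the atoms containing free variables to be connected in the same pattern as in the target. The rest of the formula may perform any computation, but it cannot inspect the signals passing through these atoms. A random family of equality constraints then prevents a small formula from combining different universal choices. This step adapts the strong components of Benczúr and Karger [1] and the random contraction of groups of edges studied by Ghaffari, Karger and Panigrahi [10].

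## 2. Preliminaries

2.1. **Formulas.** We write $[n]=\{1,\dots,n\}$. Let $\Gamma$ be a set of relations on a finite set $A$. Following [5], $\forall\exists_{\mathrm r}$-Form$(\Gamma)$ consists of the formulas built from atoms over $\Gamma$ by conjunction and the quantifiers $\exists(x\in D)$ and $\forall(x\in D)$, where $D\subseteq A$. We call $D$ the *range* of $x$. A quantifier with empty range yields a constant subformula, so we assume that ranges are nonempty.

Requiring all ranges to be $A$ gives $\forall\exists$-Form$(\Gamma)$. Forbidding universal quantifiers as well gives $\exists$-Form$(\Gamma)$. One class is *polynomially contained* in another if each of its formulas has an equivalent of polynomial size in the other.

Quantifiers can be moved to the front without changing their number. A formula has *at most $k$ universal blocks* if it can be brought in this way to the form
$$\exists Y_0\,\forall U_1\,\exists Y_1\cdots\forall U_k\,\exists Y_k\ \varphi ,$$
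where $\varphi$ is a conjunction of atoms, each variable has its own range, and blocks may be empty. The variables of $Y_i$ have *level* $i$.

A *play* is a sequence $\beta=(\beta_1,\dots,\beta_k)$ of assignments to $U_1,\dots,U_k$ within their ranges. We write $\beta|i$ for $(\beta_1,\dots,\beta_i)$. A *strategy* gives each variable of level $i$ a value in its range that depends only on $\beta|i$. The formula *accepts* an assignment to its free variables if some strategy is *winning*, that is, satisfies $\varphi$ in every play.

2.2. **Polymorphisms.** A *polymorphism* of $\Gamma$ is an operation on $A$ under which every relation of $\Gamma$ is closed, the operation being applied coordinatewise. If $\Gamma$ contains all unary relations, its polymorphisms restrict to every subset of $A$. We use one consequence of Post's classification [13]: an idempotent operation on a two-element set that is not a projection generates a semilattice, majority or minority operation.

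## 3. Main Result

**Theorem 1.** *There is a basis $\Gamma_0$ on 22 elements, consisting of all unary relations and one relation of arity 6, with the following property. For all $k\ge0$ and $m\ge4$ there is a formula $\Psi_{k,m}\in\forall\exists_{\mathrm r}$-Form$(\Gamma_0)$ such that:*

1. *$\Psi_{k,m}$ has $O(((k+1)m)^{15})$ atoms and variables, and it has $k+1$ universal blocks, each consisting of $m$ quantifiers over a two-element set;*
2. *every equivalent formula in $\forall\exists_{\mathrm r}$-Form$(\Gamma_0)$ with at most $k$ universal blocks has at least $2^{m-1}$ existential quantifiers.*

Expanding the last block of $\Psi_{k,m}$ leaves $k$ blocks and multiplies the number of atoms by at most $2^m$. The bound is thus tight up to a factor polynomial in $k$ and $m$. The constants 22 and 15 have not been optimized.

**Corollary 1.** *Every formula in $\forall\exists$-Form$(\Gamma_0)$ equivalent to $\Psi_{0,m}$ has at least $2^{m-1}$ quantifiers, whatever its alternation. Hence $\forall\exists_{\mathrm r}$-Form$(\Gamma_0)$ is not polynomially contained in $\forall\exists$-Form$(\Gamma_0)$.*

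The separation also holds for approximation.

**Corollary 2.** *Let $n$ be the number of free variables of $\Psi_{k,m}$. There is a distribution on $A^n$ under which every formula in $\forall\exists_{\mathrm r}$-Form$(\Gamma_0)$ with at most $k$ universal blocks and fewer than $2^{m-1}$ existential quantifiers disagrees with $\Psi_{k,m}$ with probability at least $1/(8n^2)$.*

Thus, over $\Gamma_0$, formulas with $k+1$ blocks cannot be PAC learned using hypotheses of polynomial size with $k$ blocks, even with membership queries and unlimited computation.

The next statement shows where such examples cannot occur. It is a version for formulas of Chen's collapsibility argument [7] (see also [3]), and we include it to complete the picture.

**Theorem 2.** *Let $\Gamma$ be a finite basis containing all unary relations. Suppose that on every two-element set some polymorphism of $\Gamma$ is not a projection. Then $\forall\exists_{\mathrm r}$-Form$(\Gamma)$ is polynomially contained in $\exists$-Form$(\Gamma)$.*

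After the unary relations are added, this applies to every basis with a conservative generalized majority-minority polymorphism, that is, to the learnable cases of [5]. Theorem 2 is proved in Section 4. Theorem 1 and its corollaries are proved in Section 5.

## 4. Positive Results

**Proof.** (Theorem 2) For each $D\subseteq A$ with $|D|\ge2$, choose distinct $a,b\in D$ and a ternary polymorphism $f$ that acts on $\{a,b\}$ as a majority, a minority, or a semilattice product. In the last case let $b$ be the absorbing element. Put $D'=D\setminus\{b\}$. For every $c\in D$ and $j\in[3]$ there are $c_1,c_2,c_3\in D$ with $c_j\in D'$ and $f(c_1,c_2,c_3)=c$.

Suppose that three universal variables of a prenex formula $\Phi$ have range $D$. Let $\Phi_j$ be obtained by shrinking the range of the $j$th of them to $D'$. Then $\Phi$ is equivalent to $\Phi_1\wedge\Phi_2\wedge\Phi_3$. Indeed, suppose we have winning strategies for the three formulas. Split the value of the $j$th variable into $c_1,c_2,c_3$ as above, and give $c_l$ to the strategy for $\Phi_l$. Give all other universal values to the three strategies unchanged, and apply $f$ to the responses. This wins $\Phi$. The converse is immediate.

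Repeating this step, we express $\Phi$ as a conjunction of formulas in which at most $c_0=2^{|A|+1}$ universal variables have a range that is not a singleton. Each variable moves down a fixed chain $D\supset D'\supset\cdots$. So if $\Phi$ has $r$ universal variables, there are at most $(r|A|+1)^{c_0}$ distinct conjuncts. Expanding the universal quantifiers of a conjunct takes at most $|A|^{c_0}$ copies. Finally, express the ranges by unary atoms. ■

## 5. Negative Results

We first define the basis and the formulas. We then study an arbitrary small formula that accepts the probes, and show that it fails to separate a certain random positive example from a negative one.

5.1. **The basis.** The domain $A$ is the disjoint union of a set of six *states*,
$$S=\{0^-,0^+,1^-,1^+,\top,\bot\},$$
and a set $L$ of sixteen *letters*. The states $\sigma^-$ and $\sigma^+$ are *plain* and have *label* $\sigma$. Their *signs* are *off* and *on*, respectively. We write $y\approx z$ if $y$ and $z$ are plain and have the same label.

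The relation $\Delta\subseteq L\times S^5$ consists of the tuples $(x;y_1,y_2;z_1,z_2;u)$ that satisfy the condition named by $x$ in the table. We call $y_1,y_2$ the *heads*, $z_1,z_2$ the *tails*, and $u$ the *control*. Every letter except $*$ and mark also requires both heads and both tails to be plain. Here $\sigma\in\{0,1\}$ and $p\in\{1,2\}$.

| Letter | Condition |
|---|---|
| $*$ | none |
| mark | $y_1=y_2=\top$ and $z_1=z_2=\bot$ |
| pin$_\sigma$ | $y_1=y_2=\sigma^+$ and $z_1=z_2=\sigma^-$ |
| on$_p$ | $y_p$ is on |
| off$_p$ | $z_p$ is off |
| read | $y_1\approx u$, and $y_1$ is on |
| pass | $y_1\approx z_1$; if $z_1$ is on, then $y_1$ is on |
| pass$'$ | as for pass, and $y_1\approx z_2$ |
| test$_\sigma$ | $y_1\approx z_1$; if $z_1$ is on and $z_2=\sigma^+$, then $y_1$ is on |
| join | $y_1\approx z_1$; if $z_1$ or $z_2$ is on, then $y_1$ is on |
| fork | $y_1\approx z_1$; if $z_1$ is on, then $y_1$ or $y_2$ is on |
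| fork$'$ | as for fork, and $y_1\approx y_2$ |

Let $\Gamma_0$ consist of $\Delta$ and all unary relations. Two properties can be read from the table.

- **(L1)** No letter other than $*$ allows a head to be $\bot$ or a tail to be $\top$.
- **(L2)** Every condition is preserved by turning a plain head on, turning a plain tail off, or changing the sign of a plain control.

This basis does simulate Boolean formulas. A chain of atoms with letters fixed to test$_\sigma$, leading from $0^+$ to $0^-$, expresses an arbitrary clause on second tails that range over $\{0^+,1^+\}$.

5.2. **The formulas.** Fix $k\ge0$ and $m\ge4$. Put
$$r=(k+1)m,\qquad M=r^6,\qquad N=(r+1)M,\qquad \delta=r^{-4}.$$
For $i\in[k+1]$ let $I_i=\{(i-1)m+1,\dots,im\}$, and let $I_{k+2}=\emptyset$. A *node* is a pair $\nu=(t,h)$ with $0\le t\le r$ and $h\in[N]$. Its *layer* is $t$.

The formula $\Psi=\Psi_{k,m}$ has bound variables $u_0,\dots,u_r$, two dummies $d,d'$, and *selectors* $w_{t,j}$ for $t\in[r]$ and $j\in[m]$. It also has *node variables*. A node $\nu$ in a layer $t<r$ has two chains of variables
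$$v^\sigma_{\nu,0},\ v^\sigma_{\nu,1},\ \dots,\ v^\sigma_{\nu,m+N}\qquad(\sigma=0,1).$$
The chains share only their last variable, denoted $v_\nu$. A node in layer $r$ has the single variable $v_\nu=v^0_{\nu,0}$.

Every atom $e$ of $\Psi$ is a $\Delta$-atom whose first argument is a free variable $x_e$ that occurs nowhere else. Unspecified heads are $d$ and unspecified tails are $d'$. A node $\nu=(t,h)$ has the following atoms, all with control $u_t$.

- A *start atom*, with first head $v^0_{\nu,0}$.
- If $t<r$, a *chain atom* for each $\sigma\in\{0,1\}$ and $j\in[m+N]$, with first head $v^\sigma_{\nu,j}$ and first tail $v^\sigma_{\nu,j-1}$. There are three kinds.
  - For $\sigma=0$ and $j\le m$, it is the $j$th *fork atom*, with second head $w_{t+1,j}$.
  - For $\sigma=1$ and $j\le m$, it is a *join atom*, with second tail $w_{t+1,j}$.
  - For $j=m+g$ with $g\in[N]$, it is a *$g$-atom*, with second tail $v_{(t+1,g)}$.

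There is also an *output atom*, with first tail $v_{(0,1)}$ and control $u_0$. The total number of atoms is $n=O(rN^2)=O(r^{15})$.

The $i$th universal block consists of the $u_t$ with $t\in I_i$, each with range $\{0^+,1^+\}$. All other bound variables are existential with range $S$. The variables $u_0,d,d'$ and those of layer 0 have level 0. For $t\in I_i$, the variables of layer $t$ have level $i$, and the selectors $w_{t,j}$ have level $i-1$.

**Definition 1.** A *probe* is an assignment that gives $*$ to all free variables, except in one of the following two ways.

- One variable $x_e$ is mark, pin$_0$, pin$_1$ or off$_1$.
- For two distinct atoms $e,f$ we have $x_e=\mathrm{on}_p$ and $x_f=\mathrm{off}_q$, where the $p$th head of $e$ is not the $q$th tail of $f$.

There are at most $4n^2$ probes, and $\Psi$ accepts all of them. For the first kind, this is because no atom has a variable that is both a head and a tail. For the second, set the specified head to $0^+$ and all other existential variables to $0^-$.

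A *coloring* $\kappa$ gives each node of layer $t$ a color in $\{0,\dots,t\}$, using each of these colors at least $M$ times in that layer. A *random coloring* is obtained from a fixed one by permuting each layer uniformly and independently. A node of layer $t$ is *fresh* if its color is $t$.

Selectors have fixed colors. The color of $w_{t,j}$ is 0 if $t\in I_1$, and it is $(i-1)m+j$ if $t\in I_{i+1}$ with $i\ge1$.

**Definition 2.** The assignments $\mathbf a_\kappa$ and $\mathbf b_\kappa$ both give the following letters to the atoms of a node $\nu=(t,h)$.

- The start atom gets read if $\nu$ is fresh, and on$_1$ otherwise.
- A fork atom gets fork$'$ if its selector has color $\kappa(\nu)$, and fork otherwise.
- A join atom gets join.
- The $g$-atom of chain $\sigma$ gets test$_\sigma$ if $(t+1,g)$ is fresh, pass$'$ if $\kappa(t+1,g)=\kappa(\nu)$, and pass otherwise.

The output atom gets pass in $\mathbf a_\kappa$ and off$_1$ in $\mathbf b_\kappa$.

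**Lemma 1.** *For every coloring $\kappa$, the formula $\Psi$ accepts $\mathbf a_\kappa$ and rejects $\mathbf b_\kappa$.*

**Proof.** For $\mathbf a_\kappa$, set $u_0=d=d'=0^+$. Give the value of $u_c$ to every selector of color $c$ and to every variable of a node of color $c$. The prefix permits this. All variables are then on, and all required equalities of labels hold.

Suppose a strategy wins on $\mathbf b_\kappa$. Consider the play in which, for $t\ge1$, we have $u_t=1^+$ if some $w_{t,j}$ is on and $u_t=0^+$ otherwise. This is well defined because the $w_{t,j}$ precede $u_t$. We show by downward induction on $t$ that, for every fresh node $\nu=(t,h)$, the variable $v_\nu$ is on and has the label of $u_t$.

The start atom turns $v^0_{\nu,0}$ on and gives it this label, and chain 0 preserves the label. This settles $t=r$. For $t<r$, let $\sigma$ be the label of $u_{t+1}$. If $\sigma=0$, all the $w_{t+1,j}$ are off, so the fork atoms turn $v^0_{\nu,m}$ on. If $\sigma=1$, the join atoms turn $v^1_{\nu,m}$ on. By induction, every test on chain $\sigma$ has second tail $\sigma^+$. Hence $v_\nu$ is on.

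In particular $v_{(0,1)}$ is on, which violates the output atom. ■

The lower bounds follow from the next statement, which is proved in Sections 5.3–5.6.

**Proposition 1.** *Let $\Phi\in\forall\exists_{\mathrm r}$-Form$(\Gamma_0)$ have at most $k$ universal blocks and $s<2^{m-1}$ existential quantifiers. Suppose that $\Phi$ accepts every probe. Then, with probability at least $9/10$ over a random coloring $\kappa$, it rejects $\mathbf a_\kappa$ or accepts $\mathbf b_\kappa$.*

5.3. **Probes determine how atoms are connected.** Fix such a $\Phi$ in prenex form. From now on, levels and plays refer to $\Phi$.

Since $\Phi$ accepts a probe, a free variable can occur in a $\Delta$-atom only as the first argument, and no variable occurs in both a letter position and a state position. We may assume that variables in state positions have ranges within $S$, and that bound variables in letter positions have ranges within $L$.

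Unary atoms on existential variables can be absorbed into their ranges, and those on universal variables are redundant. Unary atoms on free variables hold for $\mathbf b_\kappa$ whenever $\Phi$ accepts $\mathbf a_\kappa$, because the one changed coordinate takes its new value in a probe. So we may ignore all unary atoms.

If an existential variable has $*$ in its range, we set it to $*$ and delete its atoms. We do the same for a universal variable with range $\{*\}$. This preserves the accepted assignments.

A remaining atom has *type $e$* if its first argument is $x_e$, and it is *hidden* if its first argument is bound. Under any strategy, each hidden atom has a letter other than $*$ in some play. A variable is a *sender* if it is a head of a typed atom, and a *receiver* if it is a tail of a typed atom.

**Lemma 2.**

1. *Senders and receivers are existential. The range of a sender contains $0^+$ and $1^+$. The range of a receiver contains $0^-$ and $1^-$.*
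2. *No sender is a tail of a hidden atom, and no receiver is a head of a hidden atom.*
3. *If the $p$th head of an atom of type $e$ is the $q$th tail of an atom of type $f$, then the $p$th head of $e$ is the $q$th tail of $f$ in $\Psi$.*

**Proof.** (1) The probes with pin$_0$ and pin$_1$ force the stated values in every play. A universal variable cannot be forced to two different values in this way.

(2) The probe with $x_e=\mathrm{mark}$ makes the heads of all atoms of type $e$ equal to $\top$, and their tails equal to $\bot$, in every play. Apply (L1).

(3) The probe with $x_e=\mathrm{pin}_0$ excludes $e=f$. If the conclusion failed, $x_e=\mathrm{on}_p$ and $x_f=\mathrm{off}_q$ would define a probe that $\Phi$ rejects. ■

Call a variable a *copy* if it is both a sender and a receiver. By part 3, all its occurrences as a head or tail of a typed atom correspond to one variable of $\Psi$, and we call it a copy of that variable. Only selectors and node variables can have copies. The variables $v^1_{\nu,0}$ have none, since they are not heads in $\Psi$.

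Let $V_\nu$ be the set of copies of the variables of node $\nu$. These sets are disjoint and have at most $s$ elements in total. For $\nu=(t,h)$, there is a *$g$-edge* from $y\in V_\nu$ to $y'\in V_{(t+1,g)}$ if $y$ and $y'$ are the first head and second tail of an atom whose type is a $g$-atom of $\nu$.

5.4. **Random colorings force equal labels.** We partition each $V_\nu$ into *classes*, working from layer $r$ to layer 0. The partitions do not depend on $\kappa$.

Start with the finest partition that puts together the first head and first tail of each typed chain atom, whenever both are copies. In layer $r$ this gives singletons, and we stop there.

Let $\nu=(t,h)$ with $t<r$. Two distinct classes of $V_\nu$ *collide at $g$* if they have $g$-edges into the same class of $V_{(t+1,g)}$. Given a split of a set of classes into two nonempty parts, say that $g$ *crosses* it if two classes in different parts collide at $g$. A set of at least two classes is *dense* if each of its splits is crossed by at least $\delta N$ values of $g$. As long as there is a dense set, merge it into one class. Over all nodes there are at most $s$ merges.

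**Definition 3.** Let $0\le i\le k+1$. By downward induction on $t$, a class $K\subseteq V_\nu$ with $\nu=(t,h)$ is *$i$-shallow* if one of the following holds.

- **(S1)** $K$ contains a variable of level less than $i$.
- **(S2)** For at least $\delta N$ values of $g$, the class $K$ has a $g$-edge into an $i$-shallow class.
- **(S3)** We have $i\ge1$ and $t+1\in I_{i+1}$. Moreover, for every $j\in[m]$, some atom whose type is the $j$th fork atom of $\nu$ has its first head in $K$ and a second head of level less than $i$.

No class is $0$-shallow. Since $\Phi$ has at most $k$ universal blocks, every class is $(k+1)$-shallow.

**Lemma 3.** *Each class $K$ outside layer $r$ can be given a set $\mathrm{Bad}(K)\subseteq[N]$ of size at most $\delta Nr$ so that:*

1. *if $K$ and $K'$ collide at $g$, then $g\in\mathrm{Bad}(K)\cup\mathrm{Bad}(K')$;*
2. *if $g\notin\mathrm{Bad}(K)$ and $K$ has a $g$-edge into an $i$-shallow class, then $K$ is $i$-shallow.*

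**Proof.** No dense set remains. So we can split the set of classes of $V_\nu$ recursively, down to single classes, using splits crossed by fewer than $\delta N$ values. At each split, add the crossing values to $\mathrm{Bad}(K)$ for all $K$ in the smaller part, breaking ties arbitrarily. This gives (1). A class lies in the smaller part at most $\log_2s<m-1$ times.

For each $i\in[k+1]$ such that $K$ is not $i$-shallow, also add the values $g$ for which $K$ has a $g$-edge into an $i$-shallow class. There are fewer than $\delta N$ of them, since (S2) fails. This gives (2). The total is at most $\delta N(m+k)\le\delta Nr$. ■

For a coloring $\kappa$ and a node $\nu=(t,h)$ with $t<r$, let $C_\nu=\{g:\kappa(t+1,g)=\kappa(\nu)\}$. Call $\kappa$ *good* if the following hold for every such $\nu$.

- Each dense set merged in $V_\nu$ is connected by the collisions, at the time of the merge, at values in $C_\nu$.
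- Whenever (S2) holds for a class of $V_\nu$ and an index $i$, one of the witnessing values lies in $C_\nu$.

**Lemma 4.** *A random coloring is good with probability at least $9/10$.*

**Proof.** Given $\kappa(\nu)$, the set $C_\nu$ is a uniform subset of $[N]$ of a fixed size that is at least $M$. We can therefore generate it so that it contains $M$ independent uniform samples from $[N]$.

Fix a dense set, and add the collisions at these samples one sample at a time. Suppose there are currently $c\ge2$ components. By density, each is joined to another with probability at least $\delta$. The number of components falls by at least half the number so joined, so the new number $c'$ satisfies
$$\mathbb E[c'-1]\le c-1-\delta c/2\le(1-\delta/2)(c-1).$$
Hence the set remains disconnected with probability at most $se^{-\delta M/2}$.

The witnesses for one instance of (S2) are all missed with probability at most $e^{-\delta M}$. Since $\delta M=r^2$ and $r\ge4$, the total failure probability is at most
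$$s^2e^{-r^2/2}+s(k+1)e^{-r^2}\le4^{r-1}e^{-r^2/2}+r2^{r-1}e^{-r^2}<1/10.\qquad ■$$

Fix a good coloring $\kappa$, and suppose that $\Phi$ has a winning strategy on $\mathbf a_\kappa$. It remains to show that $\Phi$ accepts $\mathbf b_\kappa$. Under this strategy all senders and receivers are plain. Let $\lambda(y,\beta)$ be the label of such a variable $y$ in the play $\beta$.

**Lemma 5.** *In each play, all variables of a class have the same label. If $K\subseteq V_\nu$ is $i$-shallow and $\kappa(\nu)\in I_i$, then the label of $K$ depends only on $\beta|(i-1)$.*

**Proof.** We prove both statements by downward induction on the layer. Every chain atom equates the labels of its first head and first tail, so labels are constant on the initial classes. For $g\in C_\nu$ the $g$-atoms have the letter pass$'$, so $g$-edges preserve labels. Two classes that collide at such a $g$ thus have the same label. As $\kappa$ is good, every merge preserves the first statement.

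For the second statement, case (S1) is immediate. In case (S2), choose a witness $g\in C_\nu$. Then $K$ has the label of an $i$-shallow class whose node also has color $\kappa(\nu)$, and induction applies. In case (S3), write $\kappa(\nu)=(i-1)m+j$. This is the color of $w_{t+1,j}$, so the $j$th fork atom has the letter fork$'$. It equates the label of $K$ with that of a variable of level less than $i$. ■

5.5. **Shallow classes miss a pattern.** Let $K$ be a class in a layer $t<r$. Call $g$ *usable for $K$* if $(t+1,g)$ is fresh and $g\notin\mathrm{Bad}(K)$. Among the values $g$ with $(t+1,g)$ fresh, the fraction that are not usable is at most
$$\frac{\delta Nr}{M}=\frac{r+1}{r^3}\le\frac1{2m}.\tag{1}$$
In particular, usable values exist.

Fix $i\in[k+1]$ and a partial play $\alpha=(\beta_1,\dots,\beta_{i-1})$. By Lemma 5, $\alpha$ determines the label of every $i$-shallow class at a fresh node whose layer lies in $I_i$.

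A *pattern* is a vector $\pi\in\{0,1\}^{I_i}$. We say that every class in layer $im$ *follows* $\pi$. For $(i-1)m\le t<im$, a class $K$ in layer $t$ *follows* $\pi$ if, for every $g$ usable for $K$, it has a $g$-edge into an $i$-shallow class that has label $\pi_{t+1}$ under $\alpha$ and follows $\pi$.

**Lemma 6.** *Some pattern is followed by no class in layer $(i-1)m$.*

**Proof.** Suppose otherwise, and choose for each pattern a class in that layer that follows it. For each $t\in I_i$, choose a fresh node $(t,g_t)$ uniformly and independently. For each pattern, walk from its chosen class along $g_t$-edges as in the definition, choosing successors by a fixed rule. The walk fails if the next value is not usable.

By (1), each walk reaches layer $im$ with probability at least $1/2$. Fix the $g_t$ so that at least $2^{m-1}$ walks do.

Suppose two of these walks are in the same class in layer $t+1$, where $t,t+1\in I_i$. In layer $t$ both are at the node $(t,g_t)$. If their classes there were distinct, they would collide at $g_{t+1}$, which is bad for neither. This contradicts Lemma 3(1).

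So two walks with the same last class visit the same classes in all layers of $I_i$. The labels of these classes spell out the pattern. Distinct patterns therefore have distinct last classes, which gives $s\ge2^{m-1}$, a contradiction. ■

For every $i$ and $\alpha$, fix such a pattern $\pi^{i,\alpha}$.

5.6. **A strategy for the negative example.** We change the winning strategy for $\mathbf a_\kappa$ by assigning new signs to the senders and receivers. All labels, and the values of all other variables, stay the same.

1. A sender that is not a receiver is always on. A receiver that is not a sender is always off.
2. A copy of $w_{t,j}$, where $t\in I_i$, is on in the play $\beta$ exactly when its level is at least $i-1$ and $\pi_t^{i,\beta|(i-1)}=1$.
3. Copies of node variables are initially off. While some typed atom, not of the output type, is violated in some play $\beta$, turn its first head on in all plays that agree with $\beta$ up to the level of that head.

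In step 3 all equalities of labels hold. So a violated atom has its first head off, and that head must be a copy of a node variable. Signs only change from off to on, so the process ends.

The result respects levels, and it respects ranges by Lemma 2(1). It also satisfies the hidden atoms. Indeed, by Lemma 2(2), their heads can only have been turned on and their tails can only have been turned off, so (L2) applies.

The construction has the following property.

**(†)** *If a copy $y$ of a node variable is on in $\beta$, then some typed atom with first head $y$ forces $y$ to be on in a play that agrees with $\beta$ up to the level of $y$.*

To see this, take the atom that turned $y$ on. Its tails that were on remain on. Its second head is not a copy of a node variable, and so it does not change in step 3.

A *token* at $\nu$ is a pair $(y,\beta)$ such that $y$ is a copy of $v_\nu$ and is on in $\beta$. Its class is the class of $y$. An atom of the output type can be violated under $\mathbf b_\kappa$ only if its first tail is on, and a receiver that is on is a copy. It therefore suffices to prove that there is no token at $(0,1)$.

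**Lemma 7.** *Let $(y,\beta)$ be a token at $\nu=(t,h)$, where $t+1\in I_i$, and suppose that its class $K$ is not $(i-1)$-shallow. Put $\alpha=\beta|(i-1)$ and $\pi=\pi^{i,\alpha}$. Then at every fresh node $(t+1,g)$ there is a token $(y',\beta')$ such that $\beta'$ extends $\alpha$, the class $K$ has a $g$-edge to $y'$, and $\lambda(y',\beta')=\pi_{t+1}$.*

**Proof.** All variables of $K$ have level at least $i-1$. Hence applying (†) to one of them leaves the partial play $\alpha$ unchanged.

Apply (†) to $y$. The type of the resulting atom is the last atom of one of the two chains, say chain $\sigma$. A $g$-atom forces its first head only if its first tail is on. That tail is then a copy of the preceding variable of the chain, and it belongs to $K$.

Repeating the argument, we pass through an atom of each of the $N$ types of $g$-atoms on chain $\sigma$. When $(t+1,g)$ is fresh the letter is test$_\sigma$, so the second tail has value $\sigma^+$. This gives a token at $(t+1,g)$ with label $\sigma$. To show that $\sigma=\pi_{t+1}$, we continue along the chain.

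*Case 1.* $\sigma=1$.

Each join atom that we reach has a tail that is on. We cannot follow first tails through all $m$ of them, because $v^1_{\nu,0}$ has no copies. So a copy of some $w_{t+1,j}$ is on in a play extending $\alpha$. By step 2, $\pi_{t+1}=1$.

*Case 2.* $\sigma=0$.

A fork atom forces its first head only if its first tail is on and its second head is off. We therefore pass through all $m$ fork types, with first heads in $K$. The second heads are senders that are off, so they are copies of $w_{t+1,1},\dots,w_{t+1,m}$. One of them has level at least $i-1$. This is trivial for $i=1$, and for $i>1$ it holds because $K$ fails (S3) for the index $i-1$. That copy is off in a play extending $\alpha$, so $\pi_{t+1}=0$. ■

**Proof.** (Proposition 1) By Lemma 4 and the discussion above, it remains to exclude a token at $(0,1)$. Suppose there is one. We show that, for every $0\le i\le k+1$, some token in layer $im$ has a class that is not $i$-shallow. For $i=k+1$ this is a contradiction, since every class is $(k+1)$-shallow.

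The case $i=0$ holds because no class is $0$-shallow. Let $(y,\beta)$ be a suitable token for $i-1$, and put $\alpha=\beta|(i-1)$ and $\pi=\pi^{i,\alpha}$. Assume that all tokens in layer $im$ have $i$-shallow classes.

Call a token in a layer $t$ with $(i-1)m\le t\le im$ *relevant* if its play extends $\alpha$ and its class is not $(i-1)$-shallow.

*Claim.* The class of every relevant token is $i$-shallow and follows $\pi$.

We use downward induction on $t$. The case $t=im$ is our assumption. Let $K$ be the class of a relevant token in a layer $t<im$, and let $g$ be usable for $K$. Lemma 7 gives a token at $(t+1,g)$ that is reached from $K$ by a $g$-edge, has label $\pi_{t+1}$, and has a play extending $\alpha$. By Lemma 3(2) its class is not $(i-1)$-shallow, so this token is relevant. By induction its class is $i$-shallow and follows $\pi$.

As $g$ was an arbitrary usable value, $K$ follows $\pi$. Since a usable value exists, Lemma 3(2) also shows that $K$ is $i$-shallow. This proves the claim.

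The token $(y,\beta)$ is relevant, so its class follows $\pi$. This contradicts the choice of $\pi$ and completes the induction on $i$. Hence the new strategy wins on $\mathbf b_\kappa$. ■

5.7. **Proofs of the main statements.**

**Proof.** (Theorem 1) Part 1 holds by construction. A formula equivalent to $\Psi$ accepts all probes. By Lemma 1 it accepts every $\mathbf a_\kappa$ and rejects every $\mathbf b_\kappa$. Part 2 now follows from Proposition 1. ■

**Proof.** (Corollary 1) Such a formula is satisfiable. No coordinate of $\Delta$ takes all values in $A$, so a variable quantified universally over $A$ can occur only in the trivial atom $A(x)$. Deleting these atoms and quantifiers leaves an equivalent formula with no universal block. Apply Theorem 1 with $k=0$. ■

**Proof.** (Corollary 2) With probability $1/2$, draw a uniform probe. Otherwise draw a random coloring $\kappa$, and output $\mathbf a_\kappa$ or $\mathbf b_\kappa$ with equal probability. A formula that rejects a probe has error at least $1/(8n^2)$. By Proposition 1 and Lemma 1, a formula of the stated kind that accepts all probes has error at least $9/40$. ■
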